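\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}_\pi}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Adaptive Stein Variational Gradient Descent with\\ Non-Differentiable Kernels and Arbitrary Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (SVGD) moves particles towards a target distribution along a vector field built from a kernel, and in practice this kernel is retuned during the run. Melcher, Weissmann, Wilson and Zech proved that their adaptive version, Ad-SVGD, converges in the mean-field limit. Their theorem assumes differentiable kernels, a Talagrand inequality, and that the tuning rule asymptotically maximizes the kernelized Stein discrepancy (KSD). The first assumption excludes the Laplace product kernels of their experiments, and the last one was left unverified. We prove convergence without these three assumptions. The main ingredient is a descent inequality with constant step size that needs only a one-sided bound on the mixed derivative of the kernel. It covers the kernels $\exp(-\sum_a|x_a-y_a|^p/h_a)$ for $1\le p\le2$ in every dimension, whereas descent fails for $p<1$ at every step size. We deduce that every selection rule with values in a compact continuous family of separating kernels converges to the target. For Gaussian product kernels we show that gradient ascent on the KSD does satisfy the maximization assumption. For Laplace product kernels we obtain convergence of all coordinate marginals in total variation, and a finite-particle bound that is uniform over selection rules.
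\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD) \cite{LW} is a deterministic particle method for approximating a density $\pi\propto e^{-V}$. Its behavior depends strongly on the kernel. Melcher, Weissmann, Wilson and Zech \cite{MWWZ} therefore proposed Ad-SVGD, which interleaves particle updates with gradient ascent on the kernelized Stein discrepancy (KSD) in the kernel parameter. Their main theorem states that the largest KSD over the kernel class tends to zero in the mean-field limit.

Two gaps separate this theorem from the method. First, it assumes that the parameter updates solve the KSD maximization with vanishing error. Whether gradient ascent does so is posed as an open question in \cite{MWWZ}. Second, it needs a differentiable feature map, while the Gaussian mixture, ODE and Gaussian process experiments of \cite{MWWZ} use kernels with a kink. For such kernels the SVGD field need not be Lipschitz, the KSD can be infinite, and the usual expansion of the Kullback--Leibler (KL) divergence in the step size breaks down. In this work, we address both gaps.

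\subsection{Related work.}
Descent inequalities for discrete-time mean-field SVGD go back to \cite{Liu,Korba}. Salim, Sun and Richt\'arik \cite{SSR} proved one under Talagrand's inequality $T1$, and \cite{MWWZ} builds on it. Recently, Liu, Ghosh, Lu and Nowicki \cite{LGLN} removed $T1$ and replaced the bounded Hessian by upper smoothness of $V$, for a fixed $C^2$ kernel. We adopt their condition on the target, and we follow these works in expanding the KL divergence through the change of variables formula. All of them require a bounded mixed derivative of the kernel. Adaptive mixtures of finitely many kernels were studied in \cite{Ai}.

Rough kernels have been analyzed in continuous time. Duncan, N\"usken and Szpruch \cite{DNS} advocated non-differentiable kernels, and Carrillo, Skrzeczkowski and Warnett \cite{CSW} proved exponential convergence for suitably weighted kernels with quadratic Fourier decay. On the torus, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} obtained local polynomial rates for Riesz kernels, and weak convergence of solutions that satisfy the energy inequality. They suggest choosing the roughest kernel for which the discrete scheme remains stable, for example one that behaves like $-|x-y|$ near the diagonal. Teolis and de Hoop \cite{TdH} treat continuous-time Riesz particle systems and exploit, as we do, that the singular part of the Stein kernel is positive. We are not aware of an earlier discrete-time descent inequality for such kernels.

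Finite-particle rates for a fixed smooth kernel are given in \cite{SM,BBG,LGLN}.

\subsection{Contributions.}
\begin{enumerate}
\item[(i)] {\bf Descent for Non-Differentiable Kernels.} We prove a descent inequality with an explicit constant step size under a one-sided condition on the kernel (Lemma~\ref{lem:descent}). Only $\mathrm{KL}(\mu_0\,\|\,\pi)<\infty$ is required of the initialization. Among the kernels $e^{-|x-y|^p/h}$ on the line, the resulting range $p\ge1$ is sharp (Proposition~\ref{prop:sharp}).
\item[(ii)] {\bf Arbitrary Selection Rules.} We show that the iterates converge to $\pi$ for every rule with values in a compact continuous family of separating kernels (Theorem~\ref{thm:main}). For product kernels we give rates, and for $p=1$ we prove that the marginals converge in total variation (Theorem~\ref{thm:product}).
\item[(iii)] {\bf Gradient Ascent.} For Gaussian product kernels with bandwidths in $[h_-,\infty)$, we answer the question of \cite{MWWZ}. For every ascent step size, the bandwidths converge and the maximization assumption holds (Theorem~\ref{thm:ascent}).
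\item[(iv)] {\bf Finite Particles.} For Laplace product kernels, whose interaction force is discontinuous, we prove a quantitative bound for the particle system under any bandwidth rule with values in a compact box (Theorem~\ref{thm:particles}).
\end{enumerate}

\section{Mathematical background}

Let $k$ be a symmetric positive definite kernel on $\R^d$ with reproducing kernel Hilbert space (RKHS) $\cH_0$ and feature map $\Phi(x)=k(\cdot,x)$, and let $\cH=\cH_0^d$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}\le\|\cdot\|_F\le\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We set $\cF(\mu)=\mathrm{KL}(\mu\,\|\,\pi)$ and denote the Lebesgue density of $\mu$ by $\rho$.

We call $k$ \emph{regular} with constant $B$ if $\Phi$ is continuously differentiable, $\|\Phi(x)\|_{\cH_0}\le B$ and $\|\nabla\Phi(x)\|_\cH\le B$. This is Assumption~3 of \cite{MWWZ}. A class of kernels is \emph{uniformly regular} if its members are regular with a common constant and the maps $\nabla\Phi$ are equicontinuous on compact sets.

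\subsection{Stein Variational Gradient Descent.}
Let $k$ be bounded and Lipschitz, and let $\mu$ have a density with $\nabla V\in L^1(\mu)$. One SVGD step with step size $\gamma>0$ maps $\mu$ to $(\Id+\gamma\psi^\mu)_\sharp\mu$, where
\begin{equation}\label{eq:field}
\psi^\mu(x)=\int\big(\nabla_yk(x,y)-k(x,y)\nabla V(y)\big)\dd\mu(y).
\end{equation}
This is defined for every $x$, because $k(x,\cdot)$ is differentiable almost everywhere. We say that $k$ \emph{separates} $\pi$ if $\cF(\mu)<\infty$ and $\psi^\mu\equiv0$ imply $\mu=\pi$.

\subsection{Kernelized Stein discrepancy and trimming.}
The Stein operator is $\cS f=\nabla\cdot f-\nabla V\cdot f$. If $\nabla V\in L^1(\pi)$, then $\int\cS f\dd\pi=0$ for all bounded Lipschitz $f$. For a measurable weight $w:\R^d\to[0,1]$ we define
\[
\KSD(\mu;w)=\sup\Big\{\Big|\int(w\,\nabla\cdot f-\nabla V\cdot f)\dd\mu\Big|:\ f\in\cH\text{ Lipschitz},\ \|f\|_\cH\le1\Big\},
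\]
and $\KSD(\mu\mid\pi)=\KSD(\mu;1)$. For a regular kernel every $f\in\cH$ is Lipschitz, so this is the usual KSD \cite{CSG,LLJ}, and it equals $\|\psi^\mu\|_\cH$.

For rough kernels the KSD cannot bound the decrease of $\cF$ in one step from below. If $d=1$ and $k(x,y)=e^{-|x-y|}$, then $\cH=H^1(\R)$ and the KSD is infinite unless $\rho\in L^2_{\rm loc}$, which does not follow from $\cF(\mu)<\infty$. We use instead the \emph{trimmed squared KSD}
\begin{equation}\label{eq:trim}
\cD(\mu)=\inf_{w}\Big\{\KSD^2(\mu;w)+\frac1{10\gamma}\int(1-w)\dd\mu\Big\}.
\end{equation}
It allows mass to be removed from the repulsion term at the price $1/(10\gamma)$ per unit. For regular kernels it is equivalent to the squared KSD (Lemma~\ref{lem:trim}).

\section{Adaptive kernel selection for SVGD}

Let $\{k_\theta\mid\theta\in\Theta\}$ be a kernel class, and mark the associated objects by the subscript $\theta$. Mean-field Ad-SVGD is the iteration
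\begin{equation}\label{eq:iter}
\mu_{n+1}=(\Id+\gamma\psi_{\theta_n}^{\mu_n})_\sharp\mu_n,\qquad\theta_n\in\Theta.
\end{equation}
In \cite{MWWZ}, the parameter $\theta_n$ is obtained from $\theta_{n-1}$ by a few steps of gradient ascent on $\theta\mapsto\KSD^2_\theta(\mu_n\mid\pi)$, or is left unchanged. Theorem~3 of \cite{MWWZ} shows that $\max_\theta\KSD_\theta(\mu_n\mid\pi)\to0$ for small $\gamma$ under the following hypotheses: $V$ has a bounded Hessian, $\pi$ satisfies $T1$, the kernels are regular with a common constant, and
\begin{equation}\label{eq:M}
\sup_{\theta\in\Theta}\KSD_\theta^2(\mu_n\mid\pi)-\KSD^2_{\theta_n}(\mu_n\mid\pi)\to0.\tag{M}
\end{equation}
Condition \eqref{eq:M} is their Assumption~4. We instead treat $(\theta_n)$ as an arbitrary sequence. Our results thus apply equally to projected gradient ascent, to subsampled or delayed updates, and to a clipped median heuristic.

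\section{Convergence analysis}

We make two assumptions throughout.

\begin{assumption}\label{ass:target}
We have $V\in C^1$ and $\int e^{-V}\dd x<\infty$, and there is $L>0$ such that $V(y)\le V(x)+\nabla V(x)\cdot(y-x)+\frac L2|y-x|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
There is $B>0$ such that every $k=k_\theta$ satisfies $k(x,x)\le B^2$ and is $B^2$-Lipschitz in each argument. Moreover, the distributional mixed derivative $Q=(\partial_{y_a}\partial_{x_b}k)_{a,b}$ has a decomposition
\[
Q=P+E.
\]
Here $P$ is a locally finite measure on $\R^d\times\R^d$ with values in the symmetric positive semidefinite matrices, and $E$ is a function with $\|E\|_*\le B^2$ almost everywhere.
\end{assumption}

No bound is imposed on $P$. A regular kernel satisfies Assumption~\ref{ass:kernel} with $P=0$, since $Q(x,y)$ is then a product of two operators of Hilbert--Schmidt norm at most $B$. So does, with a suitable $B$, every kernel $K(x-y)$ with $K$ Lipschitz and semiconcave: if $\nabla^2K\preceq cI$, take $P=cI-\nabla^2K$ and $E=-cI$. This includes $e^{-|x-y|/h}$ and the kernel $(1-4|x-y|)_+^{d+2}$ used in \cite{CCCF}.

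\subsection{Descent for non-differentiable kernels.}
The first lemma replaces $T1$. A bound of this kind is used for the same purpose in \cite{LGLN}, and the sub-Gaussianity of the score behind it is known; see \cite{AC}.

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{ass:target}, $\int|\nabla V|^2\dd\mu\le4L(\cF(\mu)+d)$ for every probability measure $\mu$.
\end{lemma}
\begin{proof}
Integrating $e^{-V(x-v)}\ge e^{-V(x)+v\cdot\nabla V(x)-L|v|^2/2}$ in $x$ gives $\int e^{v\cdot\nabla V}\dd\pi\le e^{L|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/(2L))$ gives $\int e^{|\nabla V|^2/(4L)}\dd\pi\le2^{d/2}$. The claim follows from the entropy inequality $\int\varphi\dd\mu\le\cF(\mu)+\log\int e^\varphi\dd\pi$.
\end{proof}

From now on we fix $\mu_0$ with $\cF(\mu_0)<\infty$ and a step size satisfying
\begin{equation}\label{eq:step}
0<\gamma\le\frac1{50B^2(1+L+G)},\qquad G:=2\sqrt{L(\cF(\mu_0)+d)}.
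\end{equation}

\begin{lemma}\label{lem:trim}
Under Assumptions~\ref{ass:target} and~\ref{ass:kernel}, if $\cF(\mu)<\infty$, then $\sup_x|\psi^\mu_\theta(x)|^2\le2B^2\cD_\theta(\mu)$. If $k_\theta$ is regular with constant $B$, then $\cD_\theta(\mu)\le\KSD_\theta^2(\mu\mid\pi)\le2\cD_\theta(\mu)$.
\end{lemma}
\begin{proof}
Fix $w$ and let $m=\int(1-w)\dd\mu\le1$. Testing with $f=k_\theta(x,\cdot)v$ for unit vectors $v$ gives $|\psi_\theta^\mu(x)|\le B\,\KSD_\theta(\mu;w)+B^2m$. In the regular case $|\nabla\cdot f|\le B\|f\|_\cH$, so $\KSD_\theta(\mu\mid\pi)\le\KSD_\theta(\mu;w)+Bm$. Square both bounds, use $B^2\le1/(10\gamma)$, and take the infimum over $w$. The remaining inequality is the choice $w=1$.
\end{proof}

The next lemma is the core of the paper. The idea is to split space according to the local strength of the singular repulsion. Where it is below a threshold of order $1/\gamma$, a Schur test controls the second-order error. Where it is above, we do not expand at all: the step enlarges volumes by a fixed factor, and this alone lowers the entropy. The interaction between the two regions has a favorable sign because $P\succeq0$.

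\begin{lemma}\label{lem:descent}
Suppose that Assumptions~\ref{ass:target} and~\ref{ass:kernel} and \eqref{eq:step} hold. Then for all $\theta\in\Theta$ and all $\mu$ with $\cF(\mu)\le\cF(\mu_0)$,
\[
\cF\big((\Id+\gamma\psi_\theta^\mu)_\sharp\mu\big)\le\cF(\mu)-\frac\gamma2\,\cD_\theta(\mu).
\]
\end{lemma}
\begin{proof}
We drop $\theta$ and write $\psi=\psi^\mu$, $T=\Id+\gamma\psi$ and $\Lambda=B^2(1+G)$. Then $\gamma\Lambda\le1/50$, and $\int|\nabla V|\dd\mu\le G$ by Lemma~\ref{lem:moment}.

In Steps 1--4 we assume in addition that $k$, $P$ and $E$ are smooth with bounded derivatives of all orders, and we make no use of the size of these bounds. Then $\Phi$ is smooth, and derivatives of functions in $\cH_0$ are reproduced by derivatives of $\Phi$ \cite[Section~4.3]{SC}. Since $Q(y,x)=Q(x,y)^\top$, we may replace $P(x,y)$ by $\frac12(P(x,y)+P(y,x))$ and $E(x,y)$ by $\frac12(E(x,y)+E(y,x)^\top)$. Hence $q=\Tr P$ is symmetric in $(x,y)$, and $\|P\|_F\le q$.

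\emph{Step 1: splitting.} Define
\[
A=\Big\{x:\int q(x,y)\dd\mu(y)\le\frac1{8\gamma}\Big\},\qquad m=\mu(A^c),\qquad\Gamma=\int_A\int_{A^c}q\dd\mu\dd\mu\ge0.
\]
Write $\psi=g+r$ with
\[
g=\int_A\nabla\Phi\dd\mu-\int\nabla V\,\Phi\dd\mu,\qquad r=\int_{A^c}\nabla\Phi\dd\mu.
\]
For $f\in\cH$ we have
\begin{equation}\label{eq:reproduce}
\langle g,f\rangle_\cH=\int(\one_A\nabla\cdot f-\nabla V\cdot f)\dd\mu,\qquad\langle r,f\rangle_\cH=\int_{A^c}\nabla\cdot f\dd\mu.
\end{equation}
In particular $\|g\|_\cH=\KSD(\mu;\one_A)$. Pointwise, $|g|\le B\|g\|_\cH$ and $|r|\le B^2m$.

\emph{Step 2: change of variables.} The Jacobian is $\nabla\psi=\bar P+\bar E$, where
\[
\bar P(x)=\int P(x,y)\dd\mu(y)\succeq0,\qquad\bar E(x)=\int\big(E(x,y)-\nabla V(y)\nabla_xk(x,y)^\top\big)\dd\mu(y),
\]
and $\|\bar E\|_*\le\Lambda$. Thus $v\cdot\nabla T\,v\ge(1-\gamma\Lambda)|v|^2$ for all $v$. So $T$ is strongly monotone and is a diffeomorphism of $\R^d$, and
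\[
\cF(T_\sharp\mu)-\cF(\mu)=\int\big(V\circ T-V-\log\det\nabla T\big)\dd\mu.
\]
The integral is well defined because $\log\det\nabla T$ is bounded and $V\circ T-V$ has an integrable upper bound. By Assumption~\ref{ass:target},
\begin{equation}\label{eq:potential}
\int(V\circ T-V)\dd\mu\le\gamma\int\nabla V\cdot\psi\dd\mu+L\gamma^2\big(B^2\|g\|_\cH^2+B^4m^2\big).
\end{equation}
For a matrix $Z$ with $\|Z\|_{\rm op}\le1/2$, the logarithmic series and the bound $|\Tr Z^j|\le\|Z\|_F^2\|Z\|_{\rm op}^{j-2}$ for $j\ge2$ give $\log\det(I+Z)\ge\Tr Z-\|Z\|_F^2$. On $A$ we have $\gamma\|\nabla\psi\|_{\rm op}\le\frac18+\frac1{50}$, hence
\begin{equation}\label{eq:good}
\log\det\nabla T\ge\gamma\nabla\cdot\psi-\gamma^2\|\nabla\psi\|_F^2\qquad\text{on }A.
\end{equation}
At any point we may also factor $\nabla T=(I+\gamma\bar P)(I+Z)$ with $Z=\gamma(I+\gamma\bar P)^{-1}\bar E$, so that $\|Z\|_*\le\gamma\Lambda$. This gives
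\begin{equation}\label{eq:bad}
\log\det\nabla T\ge\log(1+\gamma\Tr\bar P)-2\gamma\Lambda\qquad\text{on }\R^d.
\end{equation}
On $A^c$ the right-hand side is at least $\log\frac98-2\gamma\Lambda$.

\emph{Step 3: first-order terms.} We have $\nabla\cdot g(x)\ge\int_Aq(x,y)\dd\mu(y)-\Lambda$. Using \eqref{eq:reproduce} twice,
\begin{equation}\label{eq:first}
\int(\nabla V\cdot\psi-\one_A\nabla\cdot\psi)\dd\mu=-\|g\|_\cH^2-\int_{A^c}\nabla\cdot g\dd\mu\le-\|g\|^2_\cH-\Gamma+\Lambda m.
\end{equation}

\emph{Step 4: second-order terms.} For a bounded vector field $u$, the bound $\|Q\|_{\rm op}\le q+B^2$, the symmetry of $q$ and the definition of $A$ yield
\[
\Big\|\int_Au\cdot\nabla\Phi\dd\mu\Big\|_{\cH_0}^2\le\int_A\int_A(q(x,y)+B^2)\frac{|u(x)|^2+|u(y)|^2}2\dd\mu\dd\mu\le\Big(\frac1{8\gamma}+B^2\Big)\int_A|u|^2\dd\mu.
\]
For $f\in\cH_0$ take $u=\nabla f$. Since $\int_A|\nabla f|^2\dd\mu=\langle f,\int_Au\cdot\nabla\Phi\dd\mu\rangle_{\cH_0}$, Cauchy--Schwarz gives $\int_A|\nabla f|^2\dd\mu\le(\frac1{8\gamma}+B^2)\|f\|_{\cH_0}^2$. We apply this to each component of $g$.

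For $r$, we have $\|\nabla r(x)\|_F\le\int_{A^c}q(x,y)\dd\mu(y)+B^2m$, and the integral is at most $1/(8\gamma)$ when $x\in A$. Hence $\int_A\|\nabla r\|_F^2\dd\mu\le\Gamma/(4\gamma)+2B^4m^2$. Together,
\begin{equation}\label{eq:second}
\gamma^2\int_A\|\nabla\psi\|_F^2\dd\mu\le\gamma\Big(\frac14+2\gamma B^2\Big)\|g\|_\cH^2+\frac\gamma2\Gamma+4\gamma^2B^4m^2.
\end{equation}
Combining \eqref{eq:potential}--\eqref{eq:second} and using $m^2\le m$, we obtain
\[
\cF(T_\sharp\mu)-\cF(\mu)\le-\gamma\Big(\frac34-\gamma B^2(L+2)\Big)\|g\|_\cH^2-\frac\gamma2\Gamma-\Big(\log\frac98-3\gamma\Lambda-\gamma^2B^4(L+4)\Big)m.
\]
By \eqref{eq:step}, the first bracket is at least $\frac34-\frac2{50}$, and the second is at least $0.117-\frac3{50}-\frac4{2500}>\frac1{20}$. Therefore
\begin{equation}\label{eq:smooth}
\cF(T_\sharp\mu)\le\cF(\mu)-\frac\gamma2\KSD^2(\mu;\one_A)-\frac1{20}\mu(A^c).
\end{equation}

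\emph{Step 5: general kernels.} Let $\eta_\varepsilon$ be an even, nonnegative, compactly supported mollifier, and let $k^\varepsilon=k*(\eta_\varepsilon\otimes\eta_\varepsilon)$. This kernel has the feature map $\Phi*\eta_\varepsilon$. With the mollifications of $P$ and $E$, it satisfies Assumption~\ref{ass:kernel} with the same $B$. It also has the extra smoothness used above, since $k$ and $E$ are bounded. So \eqref{eq:smooth} holds for its field $\psi^\varepsilon$, its discrepancy $\KSD_\varepsilon$ and some set $A_\varepsilon$.

We have $\psi^\varepsilon=\eta_\varepsilon*\Xi_\varepsilon$, where
\[
\Xi_\varepsilon(x)=\int\big(\nabla_yk(x,y)\,(\rho*\eta_\varepsilon)(y)-k(x,y)\,((\rho\nabla V)*\eta_\varepsilon)(y)\big)\dd y.
\]
An integration by parts shows that $\Xi_\varepsilon$ is continuous. Since $\rho$ and $\rho\nabla V$ are integrable, $\Xi_\varepsilon\to\psi$ uniformly. Hence $\psi$ is continuous and $\psi^\varepsilon\to\psi$ pointwise, so $(\Id+\gamma\psi^\varepsilon)_\sharp\mu\to T_\sharp\mu$ weakly.

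Along a sequence $\varepsilon\to0$, the functions $\one_{A_\varepsilon}$ converge weakly in $L^2(\mu)$ to some $w$ with values in $[0,1]$. Let $f\in\cH$ be Lipschitz with $\|f\|_\cH\le1$. Each component of $f^\varepsilon=f*\eta_\varepsilon$ has the form $\langle f_a,\Phi*\eta_\varepsilon(\cdot)\rangle_{\cH_0}$, so $f^\varepsilon$ lies in the unit ball associated with $k^\varepsilon$ \cite[Theorem~4.21]{SC}. Moreover, $f^\varepsilon\to f$ and $\nabla\cdot f^\varepsilon\to\nabla\cdot f$ boundedly and almost everywhere, hence in $L^2(\mu)$. It follows that
\[
\KSD(\mu;w)\le\liminf_{\varepsilon\to0}\KSD_\varepsilon(\mu;\one_{A_\varepsilon}),\qquad\mu(A_\varepsilon^c)\to\int(1-w)\dd\mu.
\]
Since $\cF$ is weakly lower semicontinuous, \eqref{eq:smooth} passes to the limit with $w$ in place of $\one_A$. The claim now follows from \eqref{eq:trim}.
\end{proof}

\subsection{Convergence analysis of Ad-SVGD.}
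We replace \eqref{eq:M} by a condition that concerns only the range of the selection rule.

\begin{assumption}\label{ass:range}
All $\theta_n$ lie in a compact metric space $\Theta_0\subset\Theta$. For each $x$, the map $\theta\mapsto k_\theta(x,\cdot)$ is continuous from $\Theta_0$ to $W^{1,1}_{\rm loc}(\R^d)$. Each $k_\theta$ with $\theta\in\Theta_0$ separates $\pi$.
\end{assumption}

Separation is necessary for convergence under all rules. If $k_\theta$ does not separate $\pi$, then some $\mu_0\ne\pi$ is a fixed point for $\theta_n\equiv\theta$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:target} and~\ref{ass:kernel} and \eqref{eq:step} hold. Let $(\theta_n)$ be any sequence in $\Theta$, and let $(\mu_n)$ be generated by \eqref{eq:iter}.
\begin{enumerate}
\item[(a)] The sequence $\cF(\mu_n)$ is nonincreasing, and
\[
\sum_{n\ge0}\cD_{\theta_n}(\mu_n)\le\frac{2\cF(\mu_0)}\gamma.
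\]
If the kernels are regular with constant $B$, then $\sum_{n\ge0}\KSD^2_{\theta_n}(\mu_n\mid\pi)\le4\cF(\mu_0)/\gamma$.
\item[(b)] Under Assumption~\ref{ass:range}, $\mu_n(A)\to\pi(A)$ for every Borel set $A$. Moreover, for every uniformly regular class $\{\tilde k_\vartheta\}$, whether or not the algorithm uses it,
\[
\lim_{n\to\infty}\sup_\vartheta\KSD_\vartheta(\mu_n\mid\pi)=0.
\]
In particular, \eqref{eq:M} holds if $\{k_\theta\mid\theta\in\Theta\}$ is itself uniformly regular.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:descent} by induction and summation, together with Lemma~\ref{lem:trim}.

For (b), Lemmas~\ref{lem:moment} and~\ref{lem:trim} give
\begin{equation}\label{eq:inputs}
\int|\nabla V|^2\dd\mu_n\le G^2,\qquad\sup_x|\psi_{\theta_n}^{\mu_n}(x)|\to0.
\end{equation}
Since $\cF(\mu_n)$ is bounded, the densities $\mathrm d\mu_n/\mathrm d\pi$ are uniformly integrable with respect to $\pi$. By the Dunford--Pettis theorem, every subsequence has a further subsequence along which they converge weakly in $L^1(\pi)$ to the density of a probability measure $\mu$, and along which $\theta_n\to\theta\in\Theta_0$. By lower semicontinuity, $\cF(\mu)\le\cF(\mu_0)$.

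Fix $x$, and let $a_\theta(y)$ be the integrand in \eqref{eq:field}. Then $|a_\theta|\le B^2(1+|\nabla V|)$, and $a_{\theta_n}\to a_\theta$ in $\pi$-measure. By uniform integrability, $\mu_n(|a_{\theta_n}-a_\theta|>\delta)\to0$ for every $\delta>0$. With the second moment bound in \eqref{eq:inputs}, this gives $\int|a_{\theta_n}-a_\theta|\dd\mu_n\to0$. Truncating $a_\theta$ and using the same moment bound, we also get $\int a_\theta\dd\mu_n\to\int a_\theta\dd\mu$. Therefore
\[
\psi_\theta^\mu(x)=\lim_n\psi_{\theta_n}^{\mu_n}(x)=0\qquad\text{for every }x,
\]
and $\mu=\pi$ by separation. Hence the whole sequence $\mathrm d\mu_n/\mathrm d\pi$ converges weakly to $1$ in $L^1(\pi)$, which is the first claim.

Now let $f$ range over the unit balls of a uniformly regular class with constant $\tilde B$. The functions $\cS f$ have mean zero under $\pi$, are bounded by $\tilde B(1+|\nabla V|)$, and are equicontinuous on compact sets. On the ball $\{|x|\le R\}$ they are totally bounded in the supremum norm, so $\int_{|x|\le R}\cS f\dd(\mu_n-\pi)\to0$ uniformly in $f$. By \eqref{eq:inputs} and Cauchy--Schwarz, it follows that
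\[
\limsup_{n\to\infty}\sup_\vartheta\KSD_\vartheta(\mu_n\mid\pi)\le2\tilde B(1+G)\,\pi(|x|>R)^{1/2}.
\]
Let $R\to\infty$.
\end{proof}

If the kernels are regular and \eqref{eq:M} is assumed, part (a) already gives the conclusion of \cite[Theorem~3]{MWWZ}, without $T1$ and without Assumption~\ref{ass:range}. The proof of (b) uses only that $\cF(\mu_n)$ is bounded and that the fields tend to zero. For regular kernels it therefore also applies to the step sizes for which \cite{SSR,LGLN} prove descent.

\section{Product kernels}

\subsection{Kernel parameterization}
We turn to the family proposed in \cite{MWWZ}. For $1\le p\le2$ and $h\in\Theta=[h_-,\infty)^d$, where $h_->0$, let
\[
k_h(x,y)=K_h(x-y),\qquad K_h=e^{-U_h},\qquad U_h(z)=\sum_{a=1}^d\frac{|z_a|^p}{h_a}.
\]
Here $Q$ is given by $-\nabla^2K_h=K_h\nabla^2U_h-K_h\nabla U_h\nabla U_h^\top$, evaluated at $x-y$. The first term is a positive semidefinite measure because $U_h$ is convex. For the second, put $u_a=|z_a|^p/h_a$. Then $|\partial_aU_h|^2=p^2h_a^{-2/p}u_a^{2-2/p}\le p^2h_-^{-2/p}e^{u_a}$, so that
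\[
|\nabla K_h|^2\le K_h|\nabla U_h|^2\le B^2:=\max\{1,\ p^2d\,h_-^{-2/p}\}.
\]
Thus Assumption~\ref{ass:kernel} holds with this $B$. For $p=2$ the class is uniformly regular with the same constant. For $p<2$ none of its members is regular.

For $0<p\le2$, the Fourier transform of $e^{-|t|^p}$ is a multiple of a symmetric stable density. It is continuous and strictly positive, and for $p<2$ it is asymptotic to $c_p|\xi|^{-1-p}$ with $c_p>0$ \cite{BG}. The Fourier transform of $\psi_h^\mu$ is $-\hat K_h\sigma_\mu$, where
\[
\sigma_\mu(\xi)=\int e^{-i\xi\cdot x}\big(i\xi+\nabla V(x)\big)\dd\mu(x).
\]
Hence $\psi_h^\mu\equiv0$ implies $\nabla\rho+\rho\nabla V=0$ in the sense of distributions. Then $\rho e^V$ is constant, and so $k_h$ separates $\pi$. The map $h\mapsto K_h$ is continuous into $W^{1,1}_{\rm loc}$ by dominated convergence. Therefore Assumption~\ref{ass:range} holds whenever the bandwidths stay in a box $\Theta_0=[h_-,h_+]^d$.

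\subsection{Arbitrary bandwidth rules}
We denote by $\KSD_\star$ the discrepancy of the fixed Gaussian kernel $K_\star(z)=e^{-|z|^2}$.

\begin{theorem}\label{thm:product}
Suppose that Assumption~\ref{ass:target} and \eqref{eq:step} hold. Let $1\le p\le2$, and let $(\theta_n)$ be any sequence in $\Theta_0=[h_-,h_+]^d$. Then Theorem~\ref{thm:main}(b) applies, and in addition:
\begin{enumerate}
\item[(a)] If $p<2$, there is $C=C(d,p,h_-,h_+)$ such that
\[
\sum_{n\ge0}\Big(\sup_{h\in\Theta_0}\cD_h(\mu_n)+\KSD_\star^2(\mu_n\mid\pi)\Big)\le\frac{C\,\cF(\mu_0)}\gamma.
\]
\item[(b)] If $p=2$ and $0<\alpha<h_-/h_+$, there is $C=C(d,\alpha,h_-,h_+,G)$ such that
\[
\frac1n\sum_{j<n}\sup_{h\in\Theta_0}\KSD_h^2(\mu_j\mid\pi)\le C\Big(\frac{\cF(\mu_0)}{\gamma n}\Big)^\alpha\qquad\text{for all }n\ge1.
\]
\item[(c)] If $p=1$, every coordinate marginal of $\mu_n$ converges in total variation to the corresponding marginal of $\pi$.
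\end{enumerate}
\end{theorem}
\begin{proof}
(a) Uniformly in $h\in\Theta_0$, the function $\hat K_h(\xi)$ is bounded above and below by positive multiples of $\prod_a(1+|\xi_a|)^{-1-p}$. So there is $\kappa\ge1$ with $\hat K_h\le\kappa\hat K_{h'}$ and $\hat K_\star\le\kappa\hat K_{h'}$ for all $h,h'\in\Theta_0$. Then $\kappa K_{h'}-K_h$ and $\kappa K_{h'}-K_\star$ are positive definite. By Aronszajn's inclusion theorem \cite{Aronszajn}, the unit balls of $\cH_h$ and $\cH_\star$ lie in the ball of radius $\sqrt\kappa$ of $\cH_{h'}$. Hence $\cD_h\le\kappa\cD_{h'}$.

Next, $|\nabla\cdot f|\le\sqrt{2d}\,\|f\|_{\cH_\star}$, so for every weight $w$,
\[
\KSD_\star^2(\mu\mid\pi)\le2\kappa\,\KSD_{h'}^2(\mu;w)+4d\int(1-w)\dd\mu.
\]
Since $\gamma\le1/50$, this gives $\KSD_\star^2(\mu\mid\pi)\le\max\{2\kappa,d\}\,\cD_{h'}(\mu)$. Take $h'=\theta_n$ and apply Theorem~\ref{thm:main}(a).

(b) For $p=2$, the function $K_h$ is the characteristic function of $\mathcal N(0,\mathrm{diag}(2/h_a))$, whose density is $\nu_h(\xi)=c_d\prod_ah_a^{1/2}e^{-h_a\xi_a^2/4}$. Therefore
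\begin{equation}\label{eq:fourier}
J(h,\mu):=\KSD_h^2(\mu\mid\pi)=\int|\sigma_\mu(\xi)|^2\nu_h(\xi)\dd\xi,\qquad|\sigma_{\mu_n}(\xi)|\le|\xi|+G.
\end{equation}
Let $\beta=(h_--\alpha h_+)/(1-\alpha)>0$. For $h,h'\in\Theta_0$ we have $\nu_h\le C\nu_{h'}^\alpha\,(e^{-\beta|\xi|^2/4})^{1-\alpha}$. H\"older's inequality gives $J(h,\mu_j)\le CJ(\theta_j,\mu_j)^\alpha$. Average over $j<n$, and use the concavity of $t\mapsto t^\alpha$ and Theorem~\ref{thm:main}(a).

(c) We treat the first coordinate. Fix $h\in\Theta_0$. By (a), there are weights $w_n$ with $\KSD_h(\mu_n;w_n)\to0$ and $\int(1-w_n)\dd\mu_n\to0$. The scalar RKHS of $k_h$ is a tensor product of $d$ copies of $H^1(\R)$, with equivalent norms.

Let $\chi(x)=\prod_a\zeta(x_a)$, where $\zeta\in C_c^\infty(\R;[0,1])$ equals $1$ on $[-R,R]$. For a measurable $\varphi:\R\to[-1,1]$, put $\Upsilon(t)=\int_0^t\varphi$ and $f(x)=\Upsilon(x_1)\chi(x)e_1$. The RKHS norm and the Lipschitz constant of $f$ are bounded uniformly in $\varphi$. Hence $\int\cS f\dd(\mu_n-\pi)=\int\cS f\dd\mu_n\to0$ uniformly in $\varphi$. Almost everywhere,
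\[
\cS f=\varphi(x_1)\chi+\Upsilon(x_1)\,(\partial_1\chi-\chi\,\partial_1V).
\]
The second summands form a bounded equicontinuous family with a common compact support. Their integrals against $\mu_n-\pi$ therefore tend to zero uniformly, and so the same is true of the first summands. Consequently,
\[
\limsup_{n\to\infty}\ \sup_{|\varphi|\le1}\Big|\int\varphi(x_1)\dd(\mu_n-\pi)\Big|\le2\int(1-\chi)\dd\pi.
\]
The right-hand side tends to zero as $R\to\infty$.
\end{proof}

\subsection{Gradient ascent}
For $p=2$, the regularity assumption of \cite{MWWZ} forces a positive lower bound on the bandwidths, but no upper bound. We therefore consider their update on all of $\Theta=[h_-,\infty)^d$,
\begin{equation}\label{eq:ascent}
h\mapsto\max\big\{h_-,\ h+s\nabla_h\KSD_h^2(\mu_n\mid\pi)\big\},
\end{equation}
with the maximum taken in each coordinate. The point is to show that no bandwidth escapes to infinity, where the kernel would cease to separate $\pi$.

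\begin{theorem}\label{thm:ascent}
Let $p=2$, let $\nabla V$ be $L$-Lipschitz, and suppose that Assumption~\ref{ass:target} and \eqref{eq:step} hold. Fix any $s>0$, $\ell\in\mathbb N$ and $\theta_{-1}\in\Theta$. Let $\theta_n$ be obtained from $\theta_{n-1}$ by at most $\ell$ steps of \eqref{eq:ascent}. Then $\theta_n$ converges to a point of $\Theta$, $\mu_n(A)\to\pi(A)$ for every Borel set $A$, and
\[
\lim_{n\to\infty}\sup_{h\in\Theta}\KSD_h(\mu_n\mid\pi)=0.
\]
In particular, \eqref{eq:M} holds.
\end{theorem}
\begin{proof}
We use $J$ from \eqref{eq:fourier}. Constants $C$ do not depend on $n$ or on $h\in\Theta$. We have $\partial_{h_a}\nu_h=\frac1{2h_a}(1-h_a\xi_a^2/2)\nu_h$. Under $\nu_h$, the variable $\xi_a$ equals $\sqrt{2/h_a}$ times a standard Gaussian. With Cauchy--Schwarz and $|\sigma_{\mu_n}|\le|\xi|+G$, we obtain
\[
\partial_{h_a}J(h,\mu_n)\le\frac{J(h,\mu_n)}{2h_-},\qquad|\nabla_hJ(h,\mu_n)|\le C\sqrt{J(h,\mu_n)}.
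\]
By the second bound, $\sqrt{J(\cdot,\mu_n)}$ is $C$-Lipschitz on $\Theta$, and a step of \eqref{eq:ascent} moves $h$ by at most $sC\sqrt J$. So each step multiplies $\sqrt J$ by at most $1+sC^2$. By the first bound, each step raises every coordinate by at most $sJ/(2h_-)$. Hence
\begin{equation}\label{eq:increase}
\theta_{n,a}\le\theta_{n-1,a}+CJ(\theta_{n-1},\mu_n).
\end{equation}
For $n\ge1$, the transport from $\mu_{n-1}$ to $\mu_n$ moves each point by at most $\gamma\sqrt{J(\theta_{n-1},\mu_{n-1})}$, because $K_h(0)=1$. Since $\nabla V$ is Lipschitz,
\[
|\sigma_{\mu_n}(\xi)-\sigma_{\mu_{n-1}}(\xi)|\le\gamma\sqrt{J(\theta_{n-1},\mu_{n-1})}\,\big(L+|\xi|^2+G|\xi|\big).
\]
Taking norms in $L^2(\nu_{\theta_{n-1}})$ gives $J(\theta_{n-1},\mu_n)\le CJ(\theta_{n-1},\mu_{n-1})$. The right-hand side is summable by Theorem~\ref{thm:main}(a), which holds on all of $\Theta$. By \eqref{eq:increase}, the upward increments of each $\theta_{n,a}$ are summable. Since $\theta_{n,a}\ge h_-$, the sequence converges.

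In particular, $(\theta_n)$ stays in some box $[h_-,h_+]^d$, and Assumption~\ref{ass:range} holds. The remaining claims follow from Theorem~\ref{thm:main}(b), applied to the uniformly regular class $\{k_h\mid h\in\Theta\}$.
\end{proof}

Appendix~\ref{app} contains the finite-particle bound for $p=1$ and the failure of descent for $p<1$.

\section{Limitations and outlook}

For $p<2$ we control the trimmed discrepancy of the kernels in use, and the ordinary KSD of regular kernels. We do not claim that the untrimmed KSD of a rough kernel tends to zero, nor that $\cF(\mu_n)\to0$. Our convergence statements concern the last iterate, but our rates concern averages, and the constants in Theorem~\ref{thm:product} can be exponential in $d$. The numerical constant in \eqref{eq:step} is not optimized.

The finite-particle rate in Theorem~\ref{thm:particles} is logarithmic. It is far from the order $1/M$ known for the squared KSD with a fixed smooth kernel \cite{BBG,LGLN}, and a polynomial rate for the Laplace product kernel remains open. We also do not cover the AdaGrad step sizes used in some experiments of \cite{MWWZ}.

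\appendix
\section{Refined theoretical analysis}\label{app}

\subsection{Finitely many particles}
Let $p=1$. With the convention $\sgn0=0$, define
\[
F_h(x,y)=K_h(x-y)\Big(\big(\sgn(x_a-y_a)/h_a\big)_{a=1}^d-\nabla V(y)\Big).
\]
The particle system and its empirical measure are
\[
X_{n+1}^i=X_n^i+\frac\gamma M\sum_{j=1}^MF_{\theta_n}(X_n^i,X_n^j),\qquad\hat\mu_n=\frac1M\sum_{i=1}^M\delta_{X_n^i}.
\]
As in \cite{SM}, we compare it with the mean-field iteration in the Wasserstein distance $\cW_1$. The estimate for the sign function below is adapted from Hauray's weak--strong argument \cite{Hauray}.

\begin{theorem}\label{thm:particles}
Let $p=1$, let $\nabla V$ be $L$-Lipschitz, and suppose that Assumption~\ref{ass:target} and \eqref{eq:step} hold. Assume that $\rho_0(x)\le C_0(1+|x|)^{-d-3}$. There is a constant $C$, independent of $M$ and of the particles, such that for every sequence $(\theta_n)$ in $[h_-,h_+]^d$ and every $n\ge1$,
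\begin{equation}\label{eq:particles}
\frac1n\sum_{j<n}\KSD_\star^2(\hat\mu_j\mid\pi)\le\frac Cn+e^{Cn^2}(\delta+\delta^2),\qquad\delta=\cW_1(\hat\mu_0,\mu_0).
\end{equation}
The sequence may depend on the particles in any way. If the $X_0^i$ are independent samples from $\mu_0$, then for some $c>0$, all large $M$ and $n=\lfloor c\sqrt{\log M}\rfloor$, the left-hand side is at most $C/\sqrt{\log M}$ with probability at least $1-CM^{-1/(2d+4)}$, simultaneously for all such sequences.
\end{theorem}
\begin{proof}
Fix the particles and the sequence $(\theta_n)$. Let $\mu_n$ solve \eqref{eq:iter} with this sequence.

\emph{Step 1: density bounds.} The mollified maps in Step~5 of the proof of Lemma~\ref{lem:descent} move points by at most $\gamma\Lambda\le1$. By \eqref{eq:bad}, their Jacobian determinants are at least $1/2$. Upper bounds on densities pass to weak limits, so by induction
\[
\rho_n(x)\le c_n(1+|x|)^{-d-3},\qquad c_n=C_02^{(d+4)n}.
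\]
Hence the coordinate marginals of $\mu_n$ have densities at most $Cc_n$. Since $1+|z|\le(1+|y|)(1+|y-z|)$ and $K_h$ decays exponentially, we also have
\begin{equation}\label{eq:decay}
\int K_h(y-z)\dd\mu_n(y)\le\frac{Cc_n}{1+|z|}\qquad\text{for }h\in[h_-,h_+]^d.
\end{equation}

\emph{Step 2: stability.} Let $\lambda$ be an optimal coupling of $\hat\mu_n$ and $\mu_n$, and let $u_n=\int|x-y|\dd\lambda=\cW_1(\hat\mu_n,\mu_n)$. Write $K=K_{\theta_n}$ and $F=F_{\theta_n}$. Then
\[
u_{n+1}\le u_n+\gamma\iint|F(x,x')-F(y,y')|\dd\lambda(x,y)\dd\lambda(x',y').
\]
The signs of $x_a-x_a'$ and $y_a-y_a'$ can differ only if
\[
|y_a-y_a'|\le2|x-y|\qquad\text{or}\qquad|y_a-y_a'|\le2|x'-y'|.
\]
Integrate the first event in $(x',y')$ first, and the second in $(x,y)$ first. By the bound on the marginals, each has $\lambda\otimes\lambda$-measure at most $Cc_nu_n$. Since $K$ is bounded and Lipschitz, the repulsion term contributes at most $C(1+c_n)u_n$.

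The difference of the drift terms is, up to sign,
\begin{align*}
&K(x-x')\big(\nabla V(x')-\nabla V(y')\big)+\big(K(x-x')-K(y-x')\big)\nabla V(y')\\
&\qquad+\big(K(y-x')-K(y-y')\big)\nabla V(y').
\end{align*}
The first two summands contribute at most $(L+CG)u_n$. For the third, we use $|\nabla V(y')|\le C(1+|y'|)$ and claim that
\[
(1+|y'|)\int|K(y-x')-K(y-y')|\dd\mu_n(y)\le C(1+c_n)|x'-y'|.
\]
If $|x'-y'|>(1+|y'|)/2$, this holds because the integral is at most $1$. Otherwise every point $z$ of the segment from $y'$ to $x'$ satisfies $1+|z|\ge(1+|y'|)/2$. We then integrate the bound $|\nabla K|\le CK$ along the segment and use \eqref{eq:decay}. Altogether $u_{n+1}\le C(1+c_n)u_n$, and so $u_n\le e^{Cn^2}\delta$.

\emph{Step 3: conclusion.} If $\|f\|_{\cH_\star}\le1$, then $|f|\le1$, and $f$ and $\nabla\cdot f$ are $C$-Lipschitz. Hence
\[
|\cS f(x)-\cS f(y)|\le C|x-y|+|\nabla V(y)|\min\{2,C|x-y|\}.
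\]
Integrating against $\lambda$ and using Cauchy--Schwarz with \eqref{eq:inputs} gives
\[
\KSD_\star(\hat\mu_n\mid\pi)\le\KSD_\star(\mu_n\mid\pi)+C(u_n+\sqrt{u_n}).
\]
Squaring and applying Theorem~\ref{thm:product}(a) proves \eqref{eq:particles}.

Finally, $\mu_0$ has a finite moment of order $5/2$. For independent samples, \cite[Theorem~1]{FG} therefore gives $\mathbb E\,\delta\le CM^{-1/(d+2)}$. By Markov's inequality, $\delta\le M^{-1/(2d+4)}$ with the stated probability. Choose $c$ so that $e^{Cn^2}\le M^{-1/(4d+8)}$.
\end{proof}

\subsection{Sharpness of the exponent}

\begin{proposition}\label{prop:sharp}
Let $d=1$, let $V\in C^2$ satisfy $|V''|\le L$ and $\int e^{-V}\dd t<\infty$, and let $K(t)=e^{-|t|^p/h}$ with $0<p<1$ and $h>0$. For every $\gamma>0$ there are measures $\mu_0$, with $\sup|\mathrm d\mu_0/\mathrm d\pi-1|$ arbitrarily small, such that one SVGD step gives $\cF(\mu_1)>\cF(\mu_0)$.
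\end{proposition}
\begin{proof}
Fix a nonzero $\eta\in C_c^\infty(\R)$, and for $\omega\ge1$ let $W(t)=\omega^{-1}(\eta(t)\sin\omega t)'$. These functions have integral zero, are uniformly bounded and have a common compact support. Constants $C$ below do not depend on $\omega$.

For small $\varepsilon>0$, let $\mu_0$ have density $\pi+\varepsilon W$. Since $K'$ is integrable, \eqref{eq:field} still makes sense, and an integration by parts gives $\psi^{\mu_0}=\varepsilon\phi$ with $\phi=-K*(W'+WV')$. The functions $\phi$ and $\phi'$ are bounded and continuous. Put
\[
N=\|\phi\|_\cH^2=\int(\phi'-V'\phi)W\dd t,
\]
and note that $|\phi|^2\le N$. For small $\varepsilon$ the map $\Id+\gamma\varepsilon\phi$ is a diffeomorphism. The change of variables formula, a Taylor expansion and $\int\cS\phi\dd\pi=0$ give
\begin{equation}\label{eq:expansion}
\cF(\mu_1)-\cF(\mu_0)=\varepsilon^2\Big(-\gamma N+\frac{\gamma^2}2\int\big(\phi'^2+V''\phi^2\big)\dd\pi\Big)+o(\varepsilon^2).
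\end{equation}
The formula for $N$ and Cauchy--Schwarz give $N\le C\|\phi'\|_{L^2(\pi)}+C\sqrt N$. So for large $N$, the bracket in \eqref{eq:expansion} is at least $\gamma^2N^2/C-(\gamma+\gamma^2L/2)N$, which is positive once $N$ is large enough.

It remains to show that $N\to\infty$ as $\omega\to\infty$. We have $\|K*(WV')\|_\cH\le\|WV'\|_{L^1}\le C$, while $\|K*W'\|_\cH^2$ is a positive multiple of $\int\xi^2\hat K(\xi)|\hat W(\xi)|^2\dd\xi$. As $\omega\to\infty$, we have $\|W\|_{L^2}^2\to\|\eta\|_{L^2}^2/2$, and $\hat W\to0$ locally uniformly by the Riemann--Lebesgue lemma. Since $\xi^2\hat K(\xi)\sim c|\xi|^{1-p}\to\infty$, the integral diverges. We now fix a large $\omega$ and then take $\varepsilon$ small.
\end{proof}

\end{document}
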